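\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\D}{\mathsf{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{MALA-within-Gibbs for nonlinear Bayesian inverse problems:\\ dimension independence without log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MALA-within-Gibbs sampler is known to converge at a dimension independent rate when its target has sparse conditional structure and is block-wise log-concave. We show that, for Bayesian posteriors, log-concavity can be replaced by the assumption that the data come from the model. We consider a Gaussian Markov prior, Gaussian noise, and an arbitrary local Lipschitz forward map. On two-dimensional meshes, and at every noise level, the sampler estimates the local posterior marginals of the observed quantities to any given average accuracy in a number of sweeps that does not depend on the dimension. This holds for every step size and scan order, from cold starts, and for all data outside a set of exponentially small probability. The posterior may have many modes, and the interactions need not be weak. On lattices of any dimension, and on all hyperfinite families of graphs, the same is true outside a small set of noise levels. On every other family of bounded degree it is false, so hyperfiniteness is the exact condition on the conditional structure. The main step is to prove that a typical posterior is insensitive to boundary values, including values chosen after seeing the data.
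\end{abstract}

\noindent\textbf{Keywords:} Bayesian inverse problems, localization, Markov chain Monte Carlo, multimodality

\section{Introduction}
In many Bayesian inverse problems the unknown is a field on a large domain, and each observation depends on a small part of it. The dimension and the amount of data then grow together with the domain. The posterior has sparse conditional structure: given its neighbors, a block of variables is independent of the rest. One would like to know whether this structure makes the number of Markov chain Monte Carlo (MCMC) iterations independent of the size of the domain.

Tong, Morzfeld and Marzouk \cite{TMM} study this question for the MALA-within-Gibbs sampler, which applies the Metropolis adjusted Langevin algorithm (MALA) to one block after another. They obtain a dimension independent convergence rate under block-wise log-concavity, a form of diagonal dominance of the Hessian. Their experiments suggest dimension independent autocorrelation times also in problems where they cannot verify this assumption. Multimodality is set aside as a separate difficulty.

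There is a good reason to set it aside. Distributions with sparse conditional structure include spin systems at low temperature, for which a local sampler remembers its initial state for a time that diverges with the size of the system. No theorem can cover all sparse targets. A nonlinear forward map, however, easily destroys log-concavity, so the restriction excludes many of the problems that motivate the sampler.

Our starting point is that a posterior is not an arbitrary sparse target. It is defined by data, and the data are produced by the same prior and forward map that appear in its density. We show that this fact can take the place of any convexity or weak dependence assumption. The answer then depends only on the graph of the conditional structure.
\begin{enumerate}[(i)]
\item On two-dimensional meshes, a dimension independent number of sweeps suffices for every local forward map and every noise level.
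\item On hyperfinite families of graphs, which include lattices of every dimension, it suffices for every local forward map and all noise levels outside a set of small measure.
\item On every other family of graphs of bounded degree, there is a local forward map for which it does not suffice, over a whole interval of noise levels.
\end{enumerate}
Accuracy is measured by the error in the local marginals of the observed quantities, averaged over the domain.

Section~\ref{sec:setup} describes the setting and Section~\ref{sec:theory} states the results. Section~\ref{sec:lit} compares them with earlier work, and Section~\ref{sec:practice} discusses examples and limitations. All proofs are in the appendix.

\section{Notation, assumptions, and background}\label{sec:setup}
\subsection{Notation}
The unknown $x=(x_1,\dots,x_m)$ consists of $m$ blocks $x_j\in\R^q$. The block indices $[m]=\{1,\dots,m\}$ are the vertices of a graph $G$, and $\I_j$ is the set formed by $j$ and its neighbors. For $U\subset[m]$ we write $x_U=(x_j)_{j\in U}$. The set of vertices outside $U$ with a neighbor in $U$ is $\partial U$, and $\bar U=U\cup\partial U$.

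We use $|\cdot|$ for the Euclidean norm and for cardinality. For probability measures, $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$ is the total variation distance, $\KL(\mu|\nu)$ is the relative entropy, and $\W$ is the 1-Wasserstein distance. The bounded Lipschitz distance $d(\mu,\nu)$ is the supremum of $|\mu(g)-\nu(g)|$ over 1-Lipschitz functions with $|g|\le1$. It is convex, and $d(\mu,\nu)\le2\|\mu-\nu\|\le2$. The law of $F(x)$ for $x\sim\mu$ is $F\#\mu$.

\subsection{Assumptions}
\begin{aspt}[Local inverse problem]\label{aspt:local}
There are constants $q,p,S,L$ and $0<\alpha\le\beta$, independent of $m$, such that the following hold.
\begin{enumerate}[(i)]
\item $|\I_j|\le S$ for all $j$.
\item The prior is $\pi_0=\mathcal N(0,A^{-1})$, where $\alpha I\preceq A\preceq\beta I$ and the block $A_{ij}$ vanishes for $i\notin\I_j$.
\item The forward map $\M$ has real components $\M_a$, indexed by $a=(j,l)\in[m]\times[p]$. Each is continuously differentiable, with $|\M_a(0)|\le L$ and $|\nabla\M_a|\le L$, and depends only on $x_{C_a}$, where $C_a$ is a clique of $G$ that contains $j$.
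\end{enumerate}
\end{aspt}
Components may vanish identically, so not every block has to be observed. If each observation involves the blocks within a fixed distance on some mesh, one takes $G$ to be a fixed power of that mesh. None of the constants is assumed to be small.

The data are drawn from the model,
\begin{equation}\label{eq:data}
y=\M(x^*)+\lambda^{-1/2}\xi,\qquad x^*\sim\pi_0,\quad \xi\sim\mathcal N(0,I)\ \text{ independent}.
\end{equation}
The noise precision $\lambda$ lies in a fixed interval $\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$. The posterior
\[
\pi^y(dx)\propto\exp\Big(-\frac\lambda2|y-\M(x)|^2\Big)\pi_0(dx)
\]
is Markov with respect to $G$, so it has sparse conditional structure in the sense of \cite{TMM}. Since $|y|^2$ is at most a constant times $m+|x^*|^2+|\xi|^2$, there is a constant $C_0$ such that $|y|^2\le C_0m$ with probability at least $1-e^{-m}$. We call such data \emph{regular}.

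The graph $G$ belongs to a family $\G$, which we take to be closed under relabeling of the vertices.
\begin{defn}
A set $\Gamma\subset[m]$ is an $N$-separator if every connected component of $G\setminus\Gamma$ has at most $N$ vertices. These components are called patches. Let
\[
\sep(N)=\sup_{G\in\G}\ \min\{|\Gamma|/m:\ \Gamma\text{ is an $N$-separator of }G\}.
\]
The family $\G$ is \emph{hyperfinite} if $\sep(N)\to0$ as $N\to\infty$. It is \emph{two-dimensional} if $\sep(N)\le b_0/\sqrt N$ for some $b_0$ and all $N$.
\end{defn}
The term hyperfinite is taken from \cite{Elek}. Finite subsets of $\mathbb Z^d$ with edges of bounded length have $\sep(N)=O(N^{-1/d})$, as one sees by removing a suitably shifted coarse grid. They are thus hyperfinite for every $d$ and two-dimensional for $d\le2$. Slabs of bounded thickness are two-dimensional by the same construction. So are planar graphs \cite{LT} and, after thickening the separator, fixed powers of planar graphs of bounded degree.

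\subsection{Background: MALA-within-Gibbs and local errors}
Fix a step size $\tau>0$. The update of block $j$ proposes
\[
\tilde x_j=x_j+\tau\nabla_{x_j}\log\pi^y(x)+\sqrt{2\tau}\,\zeta,\qquad\zeta\sim\mathcal N(0,I_q),
\]
keeps the other blocks, and accepts or rejects by the Metropolis--Hastings rule. We denote its kernel by $Q_j$. A sweep applies $Q_1,\dots,Q_m$ in turn. This is the algorithm of \cite{TMM}, and the scan order is arbitrary because the labeling is. We write $x^t$ for the state after $t$ sweeps and $\mu_t$ for its law, the data being fixed.

Fix a window radius $r\ge0$, and let
\[
W_j=\{(i,l):\dist(i,j)\le r,\ l\in[p]\},\qquad F_j(x)=(\M_a(x))_{a\in W_j}.
\]
Thus $F_j$ collects the noise-free observed quantities near $j$. If the forward map includes a direct observation of each block, however weak, then $F_j$ contains a fixed multiple of the field near $j$. We compare two measures by
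\[
\D(\mu,\nu)=\frac1m\sum_{j=1}^m d(F_j\#\mu,F_j\#\nu).
\]
The error of a single run of length $k$ is
\begin{equation}\label{eq:err}
\err_k(y,\mu_0)=\frac1m\sum_{j=1}^m\E\,\W\Big(\frac1k\sum_{t=0}^{k-1}\delta_{F_j(x^t)},\ F_j\#\pi^y\Big),
\end{equation}
where the expectation is over the chain only. It accounts for both the bias and the Monte Carlo error of ergodic averages.

\section{Dimension independent convergence without log-concavity}\label{sec:theory}
Assumption~\ref{aspt:local} is in force throughout. Constants may depend on $q,p,S,L,\alpha,\beta,r,\tau,\Lambda$ and $\G$. They never depend on $m$, on the graph $G\in\G$, or on the particular prior and forward map.

\subsection{What the sampler achieves for arbitrary data}
Write $\pi_U(\cdot|b)$ for the posterior law of $x_U$ given $x_{\partial U}=b$. By the Markov property this is also its law given all of $x_{U^c}$. Our first observation is that wrong boundary values cost little entropy.

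\begin{prop}[Boundary values]\label{prop:boundary}
Let $y$ be regular. For every $U\subset[m]$ and every $b$, there is a probability measure $\mu^b$ on $\R^{qm}$ whose $x_U$-marginal is $\pi_U(\cdot|b)$ and which satisfies
\[
\KL(\mu^b|\pi^y)\le C\big(\sqrt m+|b|\big)\Big(|b|^2+\int|x_{\partial U}|^2d\pi^y\Big)^{1/2}.
\]
\end{prop}

In a bounded number of sweeps the sampler brings patches of bounded size close to equilibrium, given whatever values it has on their boundaries. With Proposition~\ref{prop:boundary}, this leads to the following result.

\begin{prop}[Local equilibrium]\label{prop:local}
Let $\G$ be hyperfinite, and let $\epsilon,K>0$. There is a $k_1$ with the following property. If $y$ is regular, $\KL(\mu_0|\pi^y)\le Km$ and $k\ge k_1$, then there are probability measures $\tilde\mu_0,\dots,\tilde\mu_{k-1}$ with
\[
\KL(\tilde\mu_t|\pi^y)\le\epsilon m\quad\text{for all }t,\qquad\frac1k\sum_{t=0}^{k-1}\D(\mu_t,\tilde\mu_t)\le\epsilon.
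\]
\end{prop}

This does not yet say that the marginals are correct. If the target has two coexisting phases of equal weight, each phase has relative entropy $\log2$, and its marginals can be wrong at every site.

\subsection{Localization of the posterior for typical data}
The next theorem rules out this situation when the data come from the model.

\begin{thm}[Localization]\label{thm:loc}
Let $\G$ be hyperfinite, and let $\epsilon>0$. There are constants $C_1,c>0$ with the following property. For every local inverse problem on a graph in $\G$, and every $\lambda\in\Lambda$ outside a set of Lebesgue measure at most $\epsilon$, with probability at least $1-e^{-cm}$ the data \eqref{eq:data} are such that
\begin{equation}\label{eq:loc}
\D(\mu,\pi^y)\le\epsilon+\frac{C_1}{m}\,\KL(\mu|\pi^y)\qquad\text{for all probability measures }\mu.
\end{equation}
If $\G$ is two-dimensional, this holds for every $\lambda\in\Lambda$.
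\end{thm}

The exceptional set may depend on the problem. To interpret the theorem, cut the domain into large pieces with union $U$, and impose values $b$ on the cuts, where $|b|^2+\int|x_{\partial U}|^2d\pi^y\le\delta m$ and $\delta\le1$. For regular data, Proposition~\ref{prop:boundary} and \eqref{eq:loc} show that the marginals of windows inside the pieces change by at most $\epsilon+O(\sqrt\delta)$ per site. The bound holds for all such $b$ at once. This uniformity is needed because the boundary values produced by a sampler depend on the data in a way that we do not control.

\subsection{Dimension independent convergence and its converse}
\begin{thm}\label{thm:main}
Let $\G$ be hyperfinite, and let $\epsilon,K>0$. There are constants $k_0$ and $c>0$, independent of the number of blocks, with the following property. For every local inverse problem on a graph in $\G$, and every $\lambda\in\Lambda$ outside a set of Lebesgue measure at most $\epsilon$, with probability at least $1-2e^{-cm}$ the data \eqref{eq:data} are such that
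\[
\err_k(y,\mu_0)\le\epsilon\qquad\text{for all }k\ge k_0\text{ and all }\mu_0\text{ with }\KL(\mu_0|\pi^y)\le Km.
\]
If $\G$ is two-dimensional, this holds for every $\lambda\in\Lambda$.
\end{thm}

The initial law may depend on the data and may be wrong at every site. Section~\ref{sec:practice} gives examples. The condition on the graphs cannot be weakened.

\begin{thm}\label{thm:converse}
Suppose that the graphs in $\G$ satisfy $|\I_j|\le S$ and that $\G$ is not hyperfinite. Take $q=\alpha=\beta=1$, $p=S$ and $r=0$. There are $L,K,\epsilon>0$ such that, for every $\tau$ and every $k$, there are local inverse problems on arbitrarily large graphs in $\G$ with the following property. For every $\lambda\in[1,2]$, with probability at least $\epsilon$ over the data, some $\mu_0$ with $\KL(\mu_0|\pi^y)\le Km$ has $\err_k(y,\mu_0)>\epsilon$.
\end{thm}

The reason for Theorem~\ref{thm:main} is as follows. Suppose that the true field is revealed on the boundary of a patch. This carries an amount of information proportional to the size of the boundary. The resulting decrease of the Bayes risk in the patch, integrated over $\lambda$, is bounded by twice that information. For most $\lambda$ the boundary values are therefore of little use at a typical site.

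A two-dimensional patch with $N$ blocks has a boundary of size about $\sqrt N$. A decrease of the risk of order $N$ can thus persist only over an interval of $\lambda$ of length $O(N^{-1/2})$. But the $O(N)$ observations in the patch cannot reliably distinguish noise levels that close. We use this to show that, at a suitable scale, such a decrease would persist over an arbitrarily large multiple of $N^{-1/2}$. Hence it does not occur at any $\lambda$.

\section{Discussion of related results}\label{sec:lit}
Quantitative results for block samplers usually rest on a global property of the target. It is Gaussianity in \cite{MTM}, block-wise log-concavity in \cite{TMM}, strong log-concavity in \cite{ALZ}, a Poincar\'e or log-Sobolev inequality in \cite{GDK}, and approximate tensorization in \cite{BR}. Dimension independent bounds for local particle filters assume weak interactions \cite{RvH1}. Where they apply, these results give explicit rates, which ours do not. Theorem~\ref{thm:main} assumes nothing of this kind about the posterior. For nonlinear inverse problems, polynomial time guarantees are available from suitable starting points, where the posterior is locally log-concave \cite{BN}, and cold starts can fail \cite{BMNW}. Those works concern posteriors that concentrate as data accumulate. Here the information per block stays bounded.

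The closest earlier result is due to El Alaoui and Montanari \cite{EM}. They consider independent labels from a finite alphabet on amenable graphs, with a fraction of the labels revealed. For almost every value of that fraction, they show that single-site posterior marginals can be computed from nearby data. The idea of bounding the effect of the true boundary values by their information content, used in Lemma~\ref{lem:area}, comes from their work. We go further in three ways. Theorem~\ref{thm:loc} covers arbitrary boundary values, and indeed every measure of small relative entropy per site. There is no exceptional parameter in two dimensions. Finally, we analyze a standard MCMC algorithm and characterize the graphs on which it succeeds.

The special role of two dimensions is an instance of the argument of Imry and Ma \cite{IM}, made rigorous for spin systems in independent random fields by Aizenman and Wehr \cite{AW}. Quantitative versions \cite{Cha,DHP} perturb the field by the inverse side length of a box and work across scales, and Lemma~\ref{lem:sep} borrows these ideas. For general planar systems, Dario, Harel and Peled \cite{DHP} control the effect of boundary values on spatial averages. The corresponding statement with the absolute value inside the sum over sites is part of their Conjecture~2.1. Theorem~\ref{thm:loc} is a statement of that stronger type for Bayesian posteriors. It does not prove their conjecture, because the disorder has a different law. Rebeschini and van Handel \cite{RvH2} show that planar posteriors can have long-range order in a quantity that a symmetry hides from the observations. This is why we measure errors through the observed quantities $F_j$.

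The use of entropy dissipation to obtain local equilibrium goes back to Holley \cite{Hol}, and was recently applied to slowly mixing chains in \cite{LMRRW}. Proposition~\ref{prop:local} follows this approach for Metropolis updates in a fixed order on an unbounded state space. Theorem~\ref{thm:converse} is proved by a Peierls argument.

\section{Practical considerations}\label{sec:practice}
\subsection{Problems and initializations that are covered}
Assumption~\ref{aspt:local} allows a convolution with finite support followed by a saturating sensor, or a smoothed level set of a Gaussian field. It also allows a fixed number of steps of an explicit scheme with a local, smooth and Lipschitz right-hand side, as in the estimation of an initial condition. Such posteriors can be far from log-concave. For example, take $q=p=1$ and $\M_j(x)=\cos(\omega x_j)$. At one of the points $x_j=0$ and $x_j=\pi/\omega$, the second derivative of $-\log\pi^y$ in $x_j$ is at most $\beta-\lambda\omega^2$, whatever the data. In all these problems a block update needs a bounded number of local evaluations, so the total cost for a given accuracy is linear in $m$.

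For regular data and any $\mu_0$,
\[
\KL(\mu_0|\pi^y)\le\KL(\mu_0|\pi_0)+\frac\lambda2\int|y-\M|^2d\mu_0.
\]
The condition $\KL(\mu_0|\pi^y)\le Km$ therefore holds, with $K$ independent of $m$, for the prior and for $\mathcal N(\hat x,I)$ whenever $|\hat x|^2=O(m)$. In particular $\hat x$ can be the output of any descent method started at zero, even if the method stops at a poor local mode.

The proofs use only that each block update preserves the posterior and has a transition density bounded below on bounded sets. Theorem~\ref{thm:main} therefore also holds for random walk updates and for exact Gibbs updates. It also tolerates slight misspecification. If the actual law of the data has relative entropy at most $\delta m$ with respect to \eqref{eq:data}, the data processing inequality bounds the probability of the excluded data by $(\delta m+\log2)/(cm-\log2)$, provided $cm>\log2$.

\subsection{Limitations}
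We give no explicit bound on $k_0$. One step of the proof uses compactness, and the other steps produce constants far too large to guide a computation. The theorem shows that enlarging the domain does not make the problem arbitrarily harder, but local energy barriers can still make it hard.

The error \eqref{eq:err} is an average over sites, computed from the whole trajectory. We make no claim about the worst site, the last iterate, or the total variation distance between joint laws, nor about the exceptional noise levels in three or more dimensions. Locality is assumed to be exact, which excludes forward maps defined by elliptic equations.

\section{Conclusion}
We have shown that MALA-within-Gibbs needs neither log-concavity nor weak dependence to estimate local posterior marginals in a dimension independent number of sweeps. It is enough that the data come from the model and that the graph of the conditional structure is hyperfinite, and the second condition is necessary. In two dimensions no noise level has to be excluded. Useful quantitative rates, and forward maps that are only approximately local, are natural next questions.

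\begin{thebibliography}{99}\small
\bibitem{AW} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.}, 130, 1990.
\bibitem{ALZ} F.~Ascolani, H.~Lavenant and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\bibitem{BMNW} A.~Bandeira, A.~Maillard, R.~Nickl and S.~Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. \emph{Phil. Trans. R. Soc. A}, 381, 2023.
\bibitem{BR} A.~Blanca and M.~T.~Rafid. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750.
\bibitem{BN} J.~Bohr and R.~Nickl. On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems. arXiv:2105.07835.
\bibitem{Cha} S.~Chatterjee. On the decay of correlations in the random field Ising model. \emph{Comm. Math. Phys.}, 362, 2018.
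\bibitem{CDP} W.-K.~Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280, 2015.
\bibitem{DHP} P.~Dario, M.~Harel and R.~Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.
\bibitem{EM} A.~El Alaoui and A.~Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.
\bibitem{Elek} G.~Elek. The combinatorial cost. \emph{Enseign. Math.}, 53, 2007.
\bibitem{GDK} A.~Goyal, G.~Deligiannidis and N.~Kantas. Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{Hol} R.~Holley. Free energy in a Markovian model of a lattice spin system. \emph{Comm. Math. Phys.}, 23, 1971.
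\bibitem{IM} Y.~Imry and S.-K.~Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.}, 35, 1975.
\bibitem{LT} R.~Lipton and R.~Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.}, 9, 1980.
\bibitem{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman and D.~X.~Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.
\bibitem{MTM} M.~Morzfeld, X.~T.~Tong and Y.~M.~Marzouk. Localization for MCMC: sampling high-dimensional posterior distributions with local structure. arXiv:1710.07747.
\bibitem{RvH1} P.~Rebeschini and R.~van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem{RvH2} P.~Rebeschini and R.~van Handel. Phase transitions in nonlinear filtering. arXiv:1401.6450.
\bibitem{TMM} X.~T.~Tong, M.~Morzfeld and Y.~M.~Marzouk. MALA-within-Gibbs samplers for high-dimensional distributions with sparse conditional structure. arXiv:1908.09429.
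\end{thebibliography}

\appendix
\section{Proofs}
The proofs are arranged in five steps.
\begin{enumerate}[i)]
\item Section~\ref{app:moments} gives moment bounds and proves Proposition~\ref{prop:boundary}.
\item Section~\ref{app:local} proves Proposition~\ref{prop:local} from the dissipation of entropy.
\item Section~\ref{app:gap} shows that the true boundary values of a patch barely change posterior means.
\item Section~\ref{app:loc} deduces Theorem~\ref{thm:loc}, and Section~\ref{app:main} deduces Theorem~\ref{thm:main}.
\item Section~\ref{app:converse} proves Theorem~\ref{thm:converse}.
\end{enumerate}
The letter $C$ denotes constants as described in Section~\ref{sec:theory}, whose value may change. In Sections~\ref{app:local} and~\ref{app:main} it may also depend on $K$. We often use the entropy inequality
\begin{equation}\label{eq:DV}
\mu(f)\le\KL(\mu|\nu)+\log\nu(e^f).
\end{equation}

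Let $O(U)=\{a:C_a\cap U\ne\emptyset\}$ be the set of observations that involve $U$. Then $|O(U)|\le pS|U|$, and $C_a\subset\bar U$ for $a\in O(U)$. In particular $\M$ is $L\sqrt{pS}$-Lipschitz. If $B$ ranges over the patches of a separator $\Gamma$, then the sets $O(B)$ are disjoint, because a clique meets at most one patch. Each vertex lies in at most $S$ of the sets $\bar B$. Under $\pi^y$ and given $x_\Gamma$, the vectors $x_B$ are independent with laws $\pi_B(\cdot|x_{\partial B})$, and these depend on the data only through $y_{O(B)}$.

\subsection{Moments and boundary values (proof of Proposition~\ref{prop:boundary})}\label{app:moments}
We have $\pi_U(\cdot|b)\propto e^{-\Phi_b}\gamma_b$, where
\[
\gamma_b=\mathcal N\big(-A_{UU}^{-1}A_{U,\partial U}\,b,\ A_{UU}^{-1}\big),\qquad\Phi_b(x_U)=\frac\lambda2\sum_{a\in O(U)}\big(y_a-\M_a(x_U,b)\big)^2.
\]

\begin{lem}\label{lem:moment}
For every probability measure $\nu$ on the variables $x_U$,
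\[
\int|x_U|^2d\nu\le C\Big(|U|+|b|^2+|y_{O(U)}|^2+\KL\big(\nu\,\big|\,\pi_U(\cdot|b)\big)\Big).
\]
In particular, $\int|x|^2d\mu\le C(m+\KL(\mu|\pi^y))$ for regular $y$ and all $\mu$.
\end{lem}
\begin{proof}
Since $\Phi_b\ge0$, Jensen's inequality gives
\[
\KL(\nu|\gamma_b)-\KL\big(\nu\,\big|\,\pi_U(\cdot|b)\big)=-\nu(\Phi_b)-\log\gamma_b(e^{-\Phi_b})\le\gamma_b(\Phi_b)\le C\big(|U|+|b|^2+|y_{O(U)}|^2\big).
\]
Let $v$ be the mean of $\gamma_b$, so that $|v|\le\beta|b|/\alpha$. Apply \eqref{eq:DV} to $f=\alpha|x_U-v|^2/4$, for which $\gamma_b(e^f)\le2^{q|U|/2}$. The last claim is the case $U=[m]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
Define $\mu^b$ by drawing $x_U$ from $\pi_U(\cdot|b)$ and then $x_{U^c}$ from its posterior law given $x_U$. The $x_U$-marginal of $\pi^y$ is the mixture of the laws $\pi_U(\cdot|b')$, with $b'$ distributed as $x_{\partial U}$ under $\pi^y$. By the chain rule and convexity,
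\[
\KL(\mu^b|\pi^y)\le\E_{b'}\,\KL\big(\pi_U(\cdot|b)\,\big|\,\pi_U(\cdot|b')\big).
\]
Up to an additive constant, the logarithm of the ratio of these two densities is
\[
h(x_U)=x_U^TA_{U,\partial U}(b'-b)+\Phi_{b'}(x_U)-\Phi_b(x_U).
\]
As $y$ is regular and $\M$ is Lipschitz, $|h|\le C|b-b'|(\sqrt m+|x_U|+|b|+|b'|)$. The sum of the relative entropies in the two directions is $\pi_U(h|b)-\pi_U(h|b')$. By Lemma~\ref{lem:moment} it is at most $C|b-b'|(\sqrt m+|b|+|b'|)$. The result follows from the Cauchy--Schwarz inequality and $\E|b'|^2\le Cm$.
\end{proof}

\subsection{Local equilibrium (proof of Proposition~\ref{prop:local})}\label{app:local}
Let $P_B$ be the kernel that resamples $x_B$ from $\pi_B(\cdot|x_{\partial B})$, and let $P_j=P_{\{j\}}$. Write $\|\mu-\nu\|_{\bar B}$ for the total variation distance between the $x_{\bar B}$-marginals, and set
\[
a_B(\mu)=|B|+|y_{O(B)}|^2+\int|x_{\bar B}|^2d\mu.
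\]

\begin{lem}\label{lem:equil}
For all $\delta>0$ and $N$ there is a $C'$ such that, if $\KL(\mu|\pi^y)<\infty$ and $|B|\le N$, then
\begin{align}
\|\mu-\mu P_j\|&\le\delta\,a_{\{j\}}(\mu)+C'\big(\KL(\mu|\pi^y)-\KL(\mu Q_j|\pi^y)\big)^{1/2},\label{eq:site}\\
\|\mu-\mu P_B\|_{\bar B}&\le\delta\,a_B(\mu)+C'\sum_{j\in B}\|\mu-\mu P_j\|_{\bar B}.\label{eq:patch}
\end{align}
\end{lem}
\begin{proof}
For \eqref{eq:site}, put $B=\{j\}$ and condition on $x_{B^c}$. For \eqref{eq:patch}, condition on $x_{\partial B}$. In both cases let $\nu$ be the conditional law of $x_B$ under $\mu$, and write $\pi_B=\pi_B(\cdot|x_{\partial B})$. The left-hand side is the average of $\|\nu-\pi_B\|$. Let $E=\{x_B:|x_i|\le T\text{ for all }i\in B\}$, and indicate conditioning on $E$ by a superscript. Then
\begin{equation}\label{eq:trunc}
\|\nu-\pi_B\|\le\nu(E^c)+\pi_B(E^c)+\nu(E)\|\nu^E-\pi_B^E\|.
\end{equation}
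By Markov's inequality and Lemma~\ref{lem:moment}, the first two terms and the conditionings with $|x_{\partial B}|^2+|y_{O(B)}|^2>T^2$ contribute at most $Ca_B(\mu)/T^2$ to the average. Choose $T$ so that this is at most $\delta a_B(\mu)$.

For the remaining conditionings, the log-density of $\pi_B$ and its gradient are bounded on $E$ by a constant depending on $T$ and $N$. It remains to bound the last term of \eqref{eq:trunc}.

\emph{Proof of \eqref{eq:site}.} The density of an accepted MALA move is bounded below on $E\times E$. Hence $Q_j(x_j,\cdot)\ge\theta\upsilon$ for $x_j\in E$, where $\upsilon$ is uniform on $E$ and $\theta\in(0,1)$ depends on $T$. Consider the channel that replaces a point of $E$ by a blank symbol with probability $\theta$, and otherwise returns its input. The kernel $Q_j$ is this channel followed by another kernel. A direct calculation shows that the channel reduces $\KL(\nu|\pi_B)$ by $\theta\nu(E)\KL(\nu^E|\pi_B^E)$. By data processing and Pinsker's inequality,
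\[
\KL(\nu|\pi_B)-\KL(\nu Q_j|\pi_B)\ge2\theta\,\nu(E)^2\|\nu^E-\pi_B^E\|^2.
\]
The left-hand side is nonnegative for every conditioning, and its average is $\KL(\mu|\pi^y)-\KL(\mu Q_j|\pi^y)$. Jensen's inequality gives \eqref{eq:site}.

\emph{Proof of \eqref{eq:patch}.} Let $f=d\nu/d\pi_B$. The density of $\nu P_j$ is $P_jf$, which does not depend on $x_j$. On $E$, let $\mathsf E_j$ be the Lebesgue average over $x_j$, and let $\bar f$ be the Lebesgue average of $f$. The operators $\mathsf E_j$ are contractions of $L^1(E,dx)$, and their product maps $f$ to $\bar f$. Telescoping gives
\[
\int_E|f-\bar f|\,dx\le\sum_{j\in B}\int_E|f-\mathsf E_jf|\,dx\le2\sum_{j\in B}\int_E|f-P_jf|\,dx.
\]
Since $\pi_B$ is comparable to Lebesgue measure on $E$,
\[
\nu(E)\|\nu^E-\pi_B^E\|\le\int_E|f-\bar f|\,d\pi_B\le C'\sum_{j\in B}\|\nu-\nu P_j\|.
\]
Averaging over $x_{\partial B}$ gives \eqref{eq:patch}.
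\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
\textbf{First step: single blocks.} Let $\mu_{t,j}=\mu_tQ_1\cdots Q_j$ and $e_{t,j}=\|\mu_{t,j-1}-\mu_{t,j-1}P_j\|$. Relative entropy decreases at each update, so $\int|x|^2d\mu_t\le Cm$ by Lemma~\ref{lem:moment}. Under $\mu_{t,j-1}$, each block has the same law as under $\mu_t$ or under $\mu_{t+1}$. Hence $\sum_ja_{\{j\}}(\mu_{t,j-1})\le Cm$. The decrements of relative entropy add up to at most $Km$. By \eqref{eq:site} and the Cauchy--Schwarz inequality,
\[
\bar e_k:=\frac1{km}\sum_{t<k}\sum_je_{t,j}\le C\delta+C'\sqrt{K/k}.
\]
Since $\delta$ is arbitrary, $\bar e_k\to0$ as $k\to\infty$, uniformly over all problems, regular data and admissible $\mu_0$.

\textbf{Second step: patches.} Since $P_iQ_i=P_i$, we have $\|\mu_{t,i}-\mu_{t,i-1}\|\le2e_{t,i}$. Updates outside $\bar B$ do not change the law of $x_{\bar B}$, so $\|\mu_t-\mu_{t,j-1}\|_{\bar B}\le2\sum_{i\in\bar B}e_{t,i}$. For $j\in B$ the kernel $P_j$ contracts $\|\cdot\|_{\bar B}$, and thus $\|\mu_t-\mu_tP_j\|_{\bar B}\le5\sum_{i\in\bar B}e_{t,i}$. By \eqref{eq:patch}, for $|B|\le N$,
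\begin{equation}\label{eq:patch2}
\|\mu_t-\mu_tP_B\|_{\bar B}\le\delta\,a_B(\mu_t)+5NC'\sum_{i\in\bar B}e_{t,i}.
\end{equation}

\textbf{Third step: choice of the boundary.} Fix an integer $s_0$. By hyperfiniteness there is an $N$ such that $G$ has an $N$-separator $\Gamma$ with $S^{s_0+r+1}|\Gamma|\le\epsilon m/8$. The sets $U_s=\{j:\dist(j,\Gamma)>s\}$, $1\le s\le s_0$, have disjoint boundaries. For each $t$, one of them, say $U$, therefore satisfies
\[
\int|x_{\partial U}|^2d(\mu_t+\pi^y)\le Cm/s_0.
\]
Let $\tilde\mu_t$ be the mixture of the measures $\mu^b$ of Proposition~\ref{prop:boundary}, with $b$ distributed as $x_{\partial U}$ under $\mu_t$. By convexity and the Cauchy--Schwarz inequality, $\KL(\tilde\mu_t|\pi^y)\le Cm/\sqrt{s_0}$. We choose $s_0$ so that this is at most $\epsilon m$.

Each component $B$ of $U$ has at most $N$ vertices, and $x_B$ has the same law under $\tilde\mu_t$ and $\mu_tP_B$. If $\dist(j,\Gamma)>s_0+r+1$, then $F_j$ is a function of $x_B$, where $B$ is the component containing $j$. At most $\epsilon m/8$ vertices fail this condition. Summing \eqref{eq:patch2} gives
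\[
\frac1k\sum_{t<k}\D(\mu_t,\tilde\mu_t)\le\frac\epsilon4+CN\delta+10SN^2C'\,\bar e_k.
\]
Choose $\delta$ small, and then $k$ large.
\end{proof}

\subsection{The effect of the true boundary values}\label{app:gap}
In this section and the next, $(x,y)$ has the joint law of $(x^*,y)$ in \eqref{eq:data}. For a patch $B$ of a separator $\Gamma$, put $O=O(B)$ and $\M_O=(\M_a(x))_{a\in O}$, and define
\[
f_B(\lambda)=\E\big|\M_O-\E[\M_O|y_O]\big|^2,\qquad w_B(\lambda)=\E\big|\M_O-\E[\M_O|y_O,x_{\partial B}]\big|^2.
\]
Both are nonincreasing in $\lambda$, because noisier data can be simulated from less noisy data. By orthogonality,
\[
\gap(\Gamma,\lambda):=\frac1m\sum_B\big(f_B(\lambda)-w_B(\lambda)\big)=\frac1m\sum_B\E\big|\E[\M_O|y_O,x_{\partial B}]-\E[\M_O|y_O]\big|^2.
\]

\begin{lem}\label{lem:area}
There is a constant $C_2$ such that $\int_0^{\lambda_+}\gap(\Gamma,\lambda)\,d\lambda\le C_2|\Gamma|/m$ for every $\Gamma$.
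\end{lem}
\begin{proof}
We use the identity of \cite{GSV}: for a square integrable random vector $V$ and independent standard Gaussian $\xi$, the mutual information $I(V;V+\lambda^{-1/2}\xi)$ equals one half of the integral, over precisions from $0$ to $\lambda$, of the minimum mean-square error in estimating $V$. Apply it to $\M_O$, with and without conditioning on $x_{\partial B}$. Since $y_O$ and $x_{\partial B}$ are independent given $\M_O$, at precision $\lambda_+$ we obtain
\[
\frac12\int_0^{\lambda_+}(f_B-w_B)\,d\lambda=I(\M_O;y_O)-I(\M_O;y_O\,|\,x_{\partial B})=I(x_{\partial B};y_O).
\]
Let $\mathbb P_b$ be the law of $(x_B,y_O)$ given $x_{\partial B}=b$. The chain rule and the formula for the relative entropy of Gaussians give
\[
\KL(\mathbb P_b|\mathbb P_0)\le\tfrac12\big(\beta^2/\alpha+\lambda_+pSL^2\big)|b|^2.
\]
Therefore $I(x_{\partial B};y_O)\le I(x_{\partial B};x_B,y_O)\le\E\,\KL(\mathbb P_{x_{\partial B}}|\mathbb P_0)\le C|\partial B|$. Finally, $\sum_B|\partial B|\le S|\Gamma|$.
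\end{proof}

\begin{lem}\label{lem:sep}
Let $\G$ be hyperfinite and $\eta>0$. There is an $N$ such that, for every local inverse problem and every $\lambda\in\Lambda$ outside a set of measure at most $\eta$, some $N$-separator $\Gamma$ satisfies
\[
|\Gamma|\le\eta m,\qquad\gap(\Gamma,\lambda)\le\eta.
\]
If $\G$ is two-dimensional, this holds for every $\lambda\in\Lambda$.
\end{lem}
\begin{proof}
For the first claim, take $|\Gamma|\le\min(\eta,\eta^2/C_2)\,m$, and use Lemma~\ref{lem:area} and Markov's inequality.

Now let $\G$ be two-dimensional and fix $\lambda\in\Lambda$. Put $u=4b_0C_2/\eta$. Let $J$ and $R\ge4$ be large integers, to be chosen in terms of $\eta$.

\textbf{First step: choice of a scale.} For $1\le l\le J+1$ take an $R^l$-separator of size at most $b_0mR^{-l/2}$, and let $\Gamma_l$ be the union of those with index at least $l$. Then $\Gamma_l$ is an $R^l$-separator, $|\Gamma_l|\le2b_0mR^{-l/2}$, and $\Gamma_{l+1}\subset\Gamma_l$. Define
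\[
\widehat\M^l=\E_\lambda[\M(x)\,|\,y,x_{\Gamma_l}].
\]
The differences $\widehat\M^l-\widehat\M^{l+1}$ are orthogonal, and $\E|\M|^2\le Cm$. Hence there is an $l\le J$ with
\begin{equation}\label{eq:scale}
\E_\lambda|\widehat\M^l-\widehat\M^{l+1}|^2\le Cm/J.
\end{equation}
Set $\Gamma=\Gamma_{l+1}$, $N=R^{J+1}$ and $\lambda'=\lambda-uR^{-(l+1)/2}$. For large $R$ we have $|\Gamma|\le\eta m$ and $v:=1-\lambda'/\lambda\le1/4$. Let $w=\sum_Bw_B$, summed over the patches of $\Gamma$. This is the minimum mean-square error in estimating $\M(x)$ from $(y,x_\Gamma)$.

\textbf{Second step: change of the noise level.} We keep the functions $\widehat\M^l$ and $\widehat\M^{l+1}$, constructed for $\lambda$, and apply them to data of precision $\lambda'$. If $C_a\subset\Gamma_l$, then $\widehat\M^l_a=\M_a$. Otherwise $\widehat\M^l_a$ is the integral of $\M_a$ against $\pi_B(\cdot|x_{\partial B})$, for a single patch $B$ of $\Gamma_l$. In either case $\widehat\M^l_a$ is a function of $x$ and at most $pSR^l$ coordinates of the noise $y-\M(x)$.

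The likelihood ratio $\ell$ of $n$ noise coordinates, at precision $\lambda'$ against precision $\lambda$, satisfies
\[
\E_\lambda\ell^2=\Big(\frac{(1-v)^2}{1-2v}\Big)^{n/2}\le e^{nv^2}\le\exp\big(Cu^2nR^{-(l+1)}\big).
\]
Under $\E_\lambda$, the variables $\M_a$ and their conditional expectations have sixth moments bounded by $C$. Let $Z_a=\widehat\M^l_a-\widehat\M^{l+1}_a$, which involves at most $2pSR^{l+1}$ noise coordinates. Two applications of the Cauchy--Schwarz inequality give
\[
\E_{\lambda'}Z_a^2\le e^{Cu^2}(\E_\lambda Z_a^4)^{1/2}\le Ce^{Cu^2}(\E_\lambda Z_a^2)^{1/4}.
\]
By \eqref{eq:scale} and Jensen's inequality,
\begin{equation}\label{eq:change1}
\E_{\lambda'}|\widehat\M^l-\widehat\M^{l+1}|^2\le Ce^{Cu^2}J^{-1/4}m.
\end{equation}
The variable $\M_a-\widehat\M^l_a$ involves at most $pSR^l$ noise coordinates, and for these $\E_\lambda(\ell-1)^2\le e^{Cu^2/R}-1$. Hence
\begin{equation}\label{eq:change2}
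\E_{\lambda'}|\M-\widehat\M^l|^2\le\E_\lambda|\M-\widehat\M^l|^2+C\big(e^{Cu^2/R}-1\big)^{1/2}m.
\end{equation}
Moreover $\E_\lambda|\M-\widehat\M^l|^2\le w(\lambda)\le Cm$, because $\Gamma\subset\Gamma_l$. For $J$ and $R$ large enough, \eqref{eq:change1}, \eqref{eq:change2} and the triangle inequality in $L^2$ yield
\[
w(\lambda')\le\E_{\lambda'}|\M-\widehat\M^{l+1}|^2\le w(\lambda)+\eta m/2.
\]

\textbf{Third step: integration.} For $s\in[\lambda',\lambda]$ we have $f_B(s)\ge f_B(\lambda)$ and $w(s)\le w(\lambda')$. Thus $\gap(\Gamma,s)\ge\gap(\Gamma,\lambda)-\eta/2$. Lemma~\ref{lem:area} now gives
\[
uR^{-(l+1)/2}\big(\gap(\Gamma,\lambda)-\eta/2\big)\le2b_0C_2R^{-(l+1)/2}.
\]
By the choice of $u$, this says that $\gap(\Gamma,\lambda)\le\eta$.
\end{proof}

\subsection{From means to marginals (proof of Theorem~\ref{thm:loc})}\label{app:loc}
Call $j$ \emph{interior} if $\dist(j,\Gamma)>r$. At most $S^r|\Gamma|$ vertices are not interior. If $j$ is interior and lies in the patch $B$, then $W_j\subset O=O(B)$, and $F_j$ is a function of $x_{\bar B}$. Let $\rho_j$ be the law of $F_j(x)$ given $(y_O,x_{\partial B})$, computed from $\pi_B(\cdot|x_{\partial B})$. Let $\rho_j'$ be its law given $y_O$ alone.

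\begin{lem}\label{lem:cavity}
For every $\epsilon>0$ there is a $C_\epsilon$, independent of $\Gamma$, such that for all interior $j$,
\[
\E\,d(\rho_j,\rho_j')\le\epsilon+C_\epsilon\,\E\big|\E[F_j|y_O,x_{\partial B}]-\E[F_j|y_O]\big|^2.
\]
\end{lem}
\begin{proof}
The dimension $n=|W_j|\le pS^r$ takes finitely many values, so we may fix it. For a probability measure $\nu$ on $\R^n$, let $g_\nu$ be the density of $\nu*\mathcal N(0,\lambda^{-1}I)$. Let $\nu_z(dv)\propto e^{-\lambda|z-v|^2/2}\nu(dv)$, and let $\bar\nu_z$ be its mean. Then $\nabla\log g_\nu(z)=\lambda(\bar\nu_z-z)$. Define
\[
\Psi_1(\nu,\nu',\lambda)=\int\min\big(1,|\bar\nu_z-\bar\nu_z'|^2\big)g_\nu(z)\,dz,\qquad\Psi_2(\nu,\nu',\lambda)=\int d(\nu_z,\nu_z')\,g_\nu(z)\,dz.
\]
For fixed $z$, the quantities $\nu_z$, $\bar\nu_z$ and $g_\nu(z)$ are continuous in $(\nu,\lambda)$ for the weak topology. By Scheff\'e's lemma and dominated convergence, $\Psi_1$ and $\Psi_2$ are continuous.

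If $\Psi_1=0$, then $\nabla\log g_\nu=\nabla\log g_{\nu'}$, so $g_\nu=g_{\nu'}$. Taking Fourier transforms gives $\nu=\nu'$, and hence $\Psi_2=0$. The set of triples with $\lambda\in\Lambda$ and both second moments at most $T$ is compact. On its closed subset $\{\Psi_2\ge\epsilon/2\}$, the function $\Psi_1$ is bounded away from zero. Thus $\Psi_2\le\epsilon/2+C_{\epsilon,T}\Psi_1$ on the whole compact set.

Let $\nu$ be the law of $F_j$ given $(y_{O\setminus W_j},x_{\partial B})$, and let $\nu'$ be its law given $y_{O\setminus W_j}$. Given $(y_{O\setminus W_j},x_{\partial B})$, the vector $z=y_{W_j}$ has density $g_\nu$. By Bayes' rule, $\rho_j=\nu_z$ and $\rho_j'=\nu_z'$. So $\E\Psi_2=\E\,d(\rho_j,\rho_j')$, while $\E\Psi_1$ is at most the mean square in the statement. Since $\E|F_j|^2\le C$, both second moments are at most $T$ except with probability $C/T$. Choose $T$ so that this event contributes at most $\epsilon/2$.
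\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Choose $\eta$ with $S^r\max(1,C_\epsilon)\,\eta\le\epsilon$, and take $\lambda$, $N$ and $\Gamma$ as in Lemma~\ref{lem:sep}. Define
\[
h_B(x_{\partial B},y_{O(B)})=\sum_{j\in B\text{ interior}}d(\rho_j,\rho_j')\in[0,2N],\qquad H=\sum_Bh_B.
\]
Each observation lies in at most $S^r$ windows. By Lemma~\ref{lem:cavity},
\[
\E H\le\epsilon m+C_\epsilon S^rm\,\gap(\Gamma,\lambda)\le2\epsilon m.
\]

\textbf{First step: an exponential moment.} We use the Gaussian Brascamp--Lieb inequality in the form of \cite[Theorem~1]{CDP}. If $X_1,\dots,X_n$ are centered, jointly Gaussian vectors whose joint covariance is at most $\kappa$ times its block diagonal part, then
\[
\E\prod_ig_i(X_i)\le\prod_i\big(\E g_i(X_i)^\kappa\big)^{1/\kappa}\qquad\text{for all measurable }g_i\ge0.
\]
The vectors $x_{\bar B}$ satisfy the hypothesis with $\kappa=S\beta/\alpha$, because
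\[
\operatorname{Var}\Big(\sum_Bv_B^Tx_{\bar B}\Big)\le\frac S\alpha\sum_B|v_B|^2\le\frac{S\beta}\alpha\sum_B\operatorname{Var}(v_B^Tx_{\bar B}).
\]
Let $\theta=1/(2\kappa N)$. Given $x$, the variables $h_B$ are independent, and $\E[e^{\theta h_B}|x]$ is a function of $x_{\bar B}$. By Jensen's inequality and the bound $e^s\le1+2s$ on $[0,1]$,
\[
\E e^{\theta H}\le\prod_B\big(\E e^{\kappa\theta h_B}\big)^{1/\kappa}\le e^{2\theta\E H}\le e^{4\theta\epsilon m}.
\]
The left-hand side is the expectation of $\pi^y(e^{\theta H})$ over the data. So with probability at least $1-e^{-\theta\epsilon m}$ we have $\pi^y(e^{\theta H})\le e^{5\theta\epsilon m}$. Fix such data. By \eqref{eq:DV}, every $\mu$ satisfies
\begin{equation}\label{eq:muH}
\mu(H)\le5\epsilon m+\theta^{-1}\KL(\mu|\pi^y).
\end{equation}

\textbf{Second step: comparison within patches.} Let $\mathcal K_B$ be the $\mu$-average of the relative entropy of $\mu(x_B\in\cdot\,|x_\Gamma)$ with respect to $\pi_B(\cdot|x_{\partial B})$. Under $\pi^y$ the patches are independent given $x_\Gamma$, so $\sum_B\mathcal K_B\le\KL(\mu|\pi^y)$. The measure $\rho_j'$ depends only on the data. For interior $j\in B$, convexity and Pinsker's inequality give
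\[
d(F_j\#\mu,\rho_j')\le\sqrt{2\mathcal K_B}+\int d(\rho_j,\rho_j')\,d\mu.
\]
We use $\sqrt{2\mathcal K_B}\le\epsilon+\mathcal K_B/\epsilon$ and \eqref{eq:muH} to obtain
\[
\sum_{j\text{ interior}}d(F_j\#\mu,\rho_j')\le6\epsilon m+\Big(\frac N\epsilon+\frac1\theta\Big)\KL(\mu|\pi^y).
\]
The same bound holds for $\mu=\pi^y$. Adding the two bounds, and including the vertices that are not interior, we get
\[
\D(\mu,\pi^y)\le14\epsilon+\Big(\frac N\epsilon+\frac1\theta\Big)\frac{\KL(\mu|\pi^y)}m.
\]
Replacing $\epsilon$ by $\epsilon/14$ completes the proof.
\end{proof}

\subsection{Ergodic averages (proof of Theorem~\ref{thm:main})}\label{app:main}
Let $\epsilon_1\le\epsilon$ be chosen below. Take $\lambda$ and regular data $y$ for which \eqref{eq:loc} holds with $\epsilon_1$. Such data have probability at least $1-2e^{-cm}$, where we may assume $c\le1$. Apply Proposition~\ref{prop:local} with accuracy $\epsilon_1/(1+C_1)$. For every $K'$ we obtain a $k_1(K')$ such that
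\begin{equation}\label{eq:bias}
\frac1k\sum_{t<k}\D(\mu_t,\pi^y)\le2\epsilon_1\qquad\text{whenever }\KL(\mu_0|\pi^y)\le K'm\text{ and }k\ge k_1(K').
\end{equation}
We take $K'=(K+1)/\epsilon_1$ and $k_0=k_1(K')$. Let $k\ge k_0$ and $\KL(\mu_0|\pi^y)\le Km$.

\textbf{First step: bounded test functions.} Let $g_j$ be 1-Lipschitz with $|g_j|\le1$. Put $\phi_j=g_j\circ F_j$ and $\bar\phi_j=\phi_j-\pi^y(\phi_j)$. Fix a time $s$. Given the whole trajectory, draw independent signs $Z_j\in\{-1,1\}$ with means $\phi_j(x^s)$. Conditionally on $Z=(Z_j)$, the process $(x^t)_{t\ge s}$ is the same Markov chain, started from the law $\nu^Z$ of $x^s$ given $Z$. Moreover
\[
\E\,\KL(\nu^Z|\pi^y)=\KL(\mu_s|\pi^y)+I(x^s;Z)\le(K+1)m.
\]
So \eqref{eq:bias} applies to $\nu^Z$, except with probability at most $\epsilon_1$. For $t\ge s$,
\[
\big|\E\,\bar\phi_j(x^s)\bar\phi_j(x^t)\big|=\big|\E\,(Z_j-\pi^y(\phi_j))\,\bar\phi_j(x^t)\big|\le2\,\E\big|\E[\bar\phi_j(x^t)|Z]\big|.
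\]
The average of the right-hand side over $j$ and over $s\le t<s+k$ is at most $2(2\epsilon_1+2\epsilon_1)$. Summing over $s$ gives
\begin{equation}\label{eq:mse}
\frac1m\sum_j\E\Big(\frac1k\sum_{t<k}\bar\phi_j(x^t)\Big)^2\le16\epsilon_1.
\end{equation}

\textbf{Second step: the Wasserstein distance.} Fix $T\ge1$. In each dimension up to $pS^r$, take a finite $1/T$-net, in the uniform norm, of the 1-Lipschitz functions on the ball of radius $T$ that vanish at the origin. Compose its elements with the projection onto that ball. This gives 1-Lipschitz functions $g^1,\dots,g^{n(T)}$, bounded by $T$, such that
\[
\W(\nu,\nu')\le\sum_{i=1}^{n(T)}|\nu(g^i)-\nu'(g^i)|+\frac1T\Big(2+\int|v|^2d(\nu+\nu')\Big).
\]
By Lemma~\ref{lem:moment}, $\sum_j|F_j|^2$ has mean at most $Cm$ under $\pi^y$ and under every $\mu_t$. Applying \eqref{eq:mse} to the functions $g^i/T$ yields
\[
\err_k(y,\mu_0)\le4T\,n(T)\sqrt{\epsilon_1}+C/T.
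\]
Choose $T$ large and then $\epsilon_1$ small. \qed

\subsection{Families that are not hyperfinite (proof of Theorem~\ref{thm:converse})}\label{app:converse}
\textbf{First step: the graph.} There is an $h\in(0,1)$ such that, for every $N$, some $G\in\G$ has no $N$-separator of size at most $2hm$. In particular $m>N$. Start from $H=[m]$. As long as $H$ contains a nonempty set $B$ with $|B|\le N$ and $|\partial B\cap H|\le h|B|$, remove $B$ and $\partial B\cap H$ from $H$. The removed boundaries have at most $hm$ vertices in total, and together with the final $H$ they form an $N$-separator. Hence $|H|>hm$, and every nonempty $B\subset H$ with $|B|\le N$ has more than $h|B|$ edges to $H\setminus B$. We color $G$ properly with $S$ colors and label the vertices one color class after another.

\textbf{Second step: the problem and two initial laws.} Take $A=I$. Let $\psi$ be smooth, odd and nondecreasing, with $\psi=1$ on $[\eta,\infty)$. The observed quantities are $\psi(x_j)$ for $j\in H$, and $J\psi(x_i)\psi(x_j)$ for each edge $ij$ within $H$, assigned to one of its endpoints. The remaining components of $\M$ are zero. We will choose $J$ large and then $\eta$ small, depending only on $S$ and $h$. This fixes $L$.

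For $\sigma=\pm1$, let $\Delta^\sigma(x)=\{j\in H:\sigma x_jx_j^*<0\}$. Let $\mathcal R^\sigma$ be the set of $x$ for which all components of $\Delta^\sigma(x)$ have at most $N$ vertices, and let $\nu^\sigma=\pi^y(\cdot|\mathcal R^\sigma)$. The set $\mathcal R^\sigma$ contains an orthant and the components of $\M$ are bounded. Hence $\KL(\nu^\sigma|\pi^y)=-\log\pi^y(\mathcal R^\sigma)\le Km$ for regular $y$ and a constant $K$.

\textbf{Third step: a Peierls bound.} Draw $(x^*,y)$ from the model and then $x\sim\nu^\sigma$. Let $\theta=1/(100eS)$. We claim that a connected set $B\subset H$ with $|B|=n\le N$ is a component of $\Delta^\sigma(x)$ with probability at most $4\theta^n$.

The sum $\Xi=\sum_{a\in O(\bar B)}|\xi_a|$ has at most $S^3n$ terms. For large $J$, an exponential moment shows that $\Xi\le hJn/8$ except with probability $\theta^n$. Assume this bound.

Call a coordinate \emph{small} if its absolute value is less than $\eta$, and put $n_0=hn/(4S)$. The probability that $x^*$ has more than $n_0$ small coordinates in $\bar B$ is at most $2^{Sn}\eta^{n_0}$. As a function of $x_{\bar B}$, the log-likelihood oscillates by at most $5J^2S^3n+4J\Xi\le6J^2S^3n$. Conditioning on $x_{\bar B^c}$ and on the signs in $\bar B$, we see that the corresponding probability for $x$ is at most $e^{6J^2S^3n}2^{Sn}\eta^{n_0}$. For small $\eta$, both probabilities are at most $\theta^n$.

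Suppose that neither event occurs and that $B$ is a component of $\Delta^\sigma(x)$. Every edge observation $a$ between $B$ and $H\setminus B$ has $\M_a(x)\M_a(x^*)\le0$. At least $hn-2Sn_0=hn/2$ of them have $\M_a(x)\M_a(x^*)=-J^2$. Let $x'$ be obtained from $x$ by negating $x_B$. This map is injective, preserves the prior, and gives $x'\in\mathcal R^\sigma$. It negates these edge observations and the site observations in $B$, and leaves the others unchanged. Summing over the negated observations,
\[
\log\frac{\pi^y(x')}{\pi^y(x)}=-2\lambda\sum_ay_a\M_a(x)\ge2\lambda\Big(\frac{J^2hn}2-n-J\Xi\Big)\ge\frac{J^2hn}2,
\]
provided $J^2\ge8/h$. This case therefore has probability at most $e^{-J^2hn/2}\le\theta^n$ for large $J$. The claim follows.

At most $(eS)^n$ connected sets of size $n$ contain a given vertex. So a given vertex lies in a component of $\Delta^\sigma(x)$ of size at least $n$ with probability at most $5\cdot100^{-n}$. By the density bound above, applied to one coordinate, we may decrease $\eta$ so that each $x_j$ is small with probability at most $0.05$. For $j\in H$, with $s_j=\operatorname{sign}(x_j^*)$, we then have
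\begin{equation}\label{eq:order}
\E[\sigma s_j\psi(x_j)]\ge0.8.
\end{equation}

\textbf{Fourth step: the dynamics.} Start the sampler from $\nu^\sigma$. With the same initial point and random numbers, run a second chain that also rejects every proposal leaving $\mathcal R^\sigma$. Each update of the second chain preserves $\nu^\sigma$. Its proposal at $i$ can leave $\mathcal R^\sigma$ only if a neighbor of $i$ lies in a component of size at least $N/S$. This has probability at most $5S\cdot100^{-N/S}$.

Because of the labeling, a discrepancy between the chains travels a distance of at most $S$ per sweep. The chains thus differ at $j$ during the first $k$ sweeps with probability at most $5kS^{Sk+1}100^{-N/S}$, which is below $0.1$ for large $N$. Let $\bar\psi_j^\sigma$ be the average of $\psi(x_j^t)$ over $t<k$ for the unrestricted sampler. By \eqref{eq:order}, $\E[\sigma s_j\bar\psi_j^\sigma]\ge0.6$, and so $\E[s_j(\bar\psi_j^+-\bar\psi_j^-)]\ge1.2$ for all $j\in H$.

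Consider the random variable
\[
Y=\max_{\sigma=\pm1}\ \frac1m\sum_{j\in H}\E\Big[\big|\bar\psi_j^\sigma-\pi^y(\psi(x_j))\big|\ \Big|\ x^*,y\Big]\in[0,2].
\]
It satisfies $Y\le\max_\sigma\err_k(y,\nu^\sigma)$. By the triangle inequality $\E Y\ge0.6h$, so $Y>h/5$ with probability at least $h/5$. The data are regular except with probability $e^{-m}$, and $m>N$ can be taken as large as we wish. The theorem follows with $\epsilon=h/10$. \qed

\end{document}
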